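# Deterministic PAC-Bayes at any horizon and any step size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove disintegrated PAC-Bayes bounds for gradient methods whose only randomness is the initialisation. The bounds of Clerico et al. (2025) for this setting diverge with the training time, and in discrete time they need small step sizes. We remove each restriction. First, for Gaussian initialisation, we replace the integrated Laplacian with a Hessian-free term that stays bounded whenever training converges. It is computed from logarithmically many reruns, and the empirical loss is taken over a small ball around the output. Second, for arbitrary losses and initial densities, we extend the discrete-time bound to all step sizes, through a dimension-free correction that vanishes under the earlier assumptions. Matching examples show that the ball and the correction are both necessary, and that the leading constants are optimal.

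## 1. Introduction

A generalisation guarantee for an overparameterised model is most useful when it concerns the predictor that was actually trained and can be evaluated from the training data. PAC-Bayes bounds (McAllester, 1999; Catoni, 2007) can be evaluated, and can be non-vacuous for neural networks (Dziugaite and Roy, 2017). However, they usually concern a randomised predictor.

Clerico et al. (2025) observed that the initialisation of a gradient method already provides the required randomness. They followed the density of the parameters along the trajectory and applied a disintegrated bound (Blanchard and Fleuret, 2007; Rivasplata et al., 2020). This approach has two limitations. The density keeps growing after the parameters have essentially converged, so the bound diverges with the horizon. In discrete time, the update must also be injective, which they ensure by taking $\eta\le 1/(2M)$ for an $M$-smooth objective. Neural networks are often trained with $\eta$ times the sharpness close to $2$ (Cohen et al., 2021). The later results that we know of reach long horizons by injecting noise (Harel et al., 2025), and large steps at the price of an unevaluated mutual information (Tuci et al., 2026).

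We address both limitations without changing the algorithm. For long horizons, we split the Gaussian initialisation into independent pieces of decreasing variance, and hide the training displacement in these pieces one scale at a time. No Jacobian determinant appears. For convex objectives, the resulting bound clips each eigenvalue of the time-integrated Hessian at a constant, at the cost of a logarithmic factor. For large steps, we bound the information lost when an update sends several points to the same place. The main observation is that the gradient acts as a denoiser on any such set of points, which limits their number independently of the dimension.

The first method uses only the measurability of the training map. It therefore also covers momentum, adaptive methods, ReLU networks and data-dependent stopping.

## 2. Notation and setting

Hypotheses lie in $\mathbb R^d$, and the dataset $s\sim\mu^m$ consists of $m$ i.i.d. examples from $\mathcal Z$. For a loss $\ell$, let
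$$\mathcal L_s(h)=\frac1m\sum_{z\in s}\ell(h,z),\qquad \mathcal L_{\mathcal Z}(h)=\int\ell(h,z)\,d\mu(z).$$
We write $\mathcal L^r_s$ and $\mathcal L^r_{\mathcal Z}$ for the same averages of $\ell^r(h,z)=\sup_{\|h'-h\|\le r}\ell(h',z)$. Losses are assumed integrable, and all maps jointly measurable.

Training minimises an objective $\mathcal C_s$, starting from $h_0\sim\rho_0$. The initialisation is independent of $s$ and has a positive density. We write $\gamma=\mathcal N(0,\mathrm{Id})$, and $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ for the operator and Frobenius norms of a matrix.

For the gradient flow $\partial_th_t=-\nabla\mathcal C_s(h_t)$ and a measurable function $\Psi$, Clerico et al. (2025, Theorem 1) prove that with probability at least $1-\delta$,
$$m\Psi\big(\mathcal L_s(h_T),\mathcal L_{\mathcal Z}(h_T)\big)\le B_T+\log\frac\xi\delta,\qquad B_T=\log\frac{\rho_0(h_0)}{\rho_0(h_T)}+\int_0^T\Delta\mathcal C_s(h_t)\,dt,\tag{1}$$
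where $\xi=\int e^{m\Psi(\mathcal L_{\bar s}(h),\mathcal L_{\mathcal Z}(h))}d\mu^m(\bar s)\,d\rho_0(h)$.

When $\ell\in[0,1]$, we take $\Psi(a,b)=\mathrm{kl}(a\|b)\mathbf 1\{b>a\}$, where $\mathrm{kl}$ is the Bernoulli relative entropy. For $m\ge8$ and any prior, this gives $\xi\le2\sqrt m$ (Maurer, 2004). We let $\mathrm{kl}^{-1}(a|c)=\sup\{b\in[0,1]:\mathrm{kl}(a\|b)\le c\}$.

## 3. Horizon-free PAC-Bayes for continuous-time gradient flows

In this section $\rho_0=\gamma$, the objective is $C^2$, and the flow $\Phi^s_t$ exists up to time $T$ from every starting point. We fix a splitting time $T_0\in[0,T]$. The interval $[0,T_0]$ is charged as in (1). The rest is charged through the displacement
$$u_s(x)=\Phi^s_{T-T_0}(x)-x.$$

Fix a radius $r>0$ and an integer $n\ge1$, and set
$$\varepsilon=\frac{r^2}{2d},\qquad q=(1+1/\varepsilon)^{1/n},\qquad t_j=\varepsilon(q^j-1),$$
so that $0=t_0<\dots<t_n=1$. Draw independent $Z_1,\dots,Z_n\sim\gamma$ and let
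$$x_0=h_{T_0},\qquad x_j=\sqrt{\frac{1-t_j}{1-t_{j-1}}}\;x_{j-1}+\sqrt{\frac{t_j-t_{j-1}}{1-t_{j-1}}}\;Z_j.\tag{2}$$
Restarting the training from $x_1,\dots,x_n$, we compute
$$\mathcal E=\|u_s(x_0)\|^2+S,\qquad S=(q-1)\sum_{j=1}^nq^{n-j}\|u_s(x_j)-u_s(x_0)\|^2.\tag{3}$$
The reruns serve only to evaluate the bound. The certified hypothesis is the original $h_T$.

**Theorem 1.** *Let $\Psi$ be non-increasing in its first argument and non-decreasing in its second. Fix $\alpha,\delta\in(0,1)$. With probability at least $1-\delta$ over $(s,h_0,Z_1,\dots,Z_n)$,*
$$m\Psi\big(\mathcal L_s^{2r}(h_T),\mathcal L_{\mathcal Z}(h_T)\big)\le\frac{\mathcal E}{2(1-\alpha)}+\frac1\alpha\Big(B_{T_0}+\log\frac2\delta\Big)+\log\xi_r,$$
*where $\xi_r=\int e^{m\Psi(\mathcal L^r_{\bar s}(h),\mathcal L^r_{\mathcal Z}(h))}d\mu^m(\bar s)\,d\pi(h)$ and $\pi=\mathcal N(0,(1+\varepsilon)\mathrm{Id})$.*

For $T_0=T$ we have $\mathcal E=0$, however small $r$ is. Letting $\alpha\to1$ then returns the complexity term of (1), up to $\log2$.

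For $T_0=0$ we have $B_{T_0}=0$, and no Hessian is needed. If the flow converges from almost every point, then $\mathcal E$ has a finite limit almost surely as $T\to\infty$. In contrast, $B_T$ grows linearly whenever the limit point has positive Laplacian. The bound holds for the realised $Z_j$, so no Monte Carlo correction is required.

The next lemma describes the size of $S$. Proofs omitted from this section and the next are in Appendix A.

**Lemma 1.** *Fix $s$, let $T_0=0$, and suppose that $u_s$ is locally Lipschitz. With $\nu=(q-1)n+3q/2$,*
$$\mathbb E S\le\nu\int\|\nabla u_s\|_{\rm F}^2\,d\gamma.$$
*If $\|\nabla u_s\|_{\rm F}^2\le D_s$ and $\|\nabla u_s\|\le\beta_s$ almost everywhere, then $S\le\nu\big(\sqrt{D_s}+\beta_s\sqrt{2\log(1/\delta)}\big)^2$ with probability at least $1-\delta$.*

Taking $n=\lceil\log_2(1+2d/r^2)\rceil$ reruns gives $\nu\le n+3$. Taking $n$ large gives a bound in which the reruns no longer appear.

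**Corollary 1.** *Let $\ell\in[0,1]$ and $m\ge8$, and let $D_s,\beta_s$ be as in Lemma 1 for each $s$. With probability at least $1-\delta$ over $(s,h_0)$, we have $\mathcal L_{\mathcal Z}(h_T)\le\mathrm{kl}^{-1}(\mathcal L_s^{2r}(h_T)\,|\,\bar B/m)$, where*
$$\bar B=\frac{\|h_T-h_0\|^2+\big(\sqrt{D_s}+\beta_s\sqrt{2\log(2/\delta)}\big)^2\big(2+\log(1+2d/r^2)\big)}{2(1-\alpha)}+\frac1\alpha\log\frac4\delta+\log(2\sqrt m).$$

Since $r$ enters $\bar B$ logarithmically, it can be very small. For an $L$-Lipschitz loss, $r=1/(2Lm)$ gives $\mathcal L_s^{2r}\le\mathcal L_s+1/m$. For the zero-one loss of a continuous classifier with no ties on the training set, $\mathcal L_s^{2r}(h_T)=\mathcal L_s(h_T)$ for all small $r$. A union bound allows $r=2^{-j}$ to be chosen after training, with $\delta/(j(j+1))$ in place of $\delta$.

To compare with (1), we relate $\nabla u_s$ to the Hessian.

**Lemma 2.** *Let $T_0=0$. Along the trajectory from $h_0$, write $\nabla^2\mathcal C_s(h_t)=P_t+N_t$, with both terms continuous and $P_t\succeq0$. Let $\sigma_1,\dots,\sigma_d$ be the eigenvalues of $\int_0^TP_t\,dt$, and let $\kappa=\int_0^T\|N_t\|dt$. Then $\|\nabla u_s(h_0)\|\le1+e^\kappa$ and*
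$$\|\nabla u_s(h_0)\|_{\rm F}\le\Big(\frac12\sum_i\min\{\sigma_i,8\}\Big)^{1/2}+e^\kappa\int_0^T\|N_t\|_{\rm F}\,dt.$$

For a convex objective we can take $N_t=0$. The Laplacian term of (1) is then $\sum_i\sigma_i$. Corollary 1 applies with $\beta_s=2$ and $D_s=\frac12\sup_{h_0}\sum_i\min\{\sigma_i,8\}$, so each direction makes a bounded contribution however long training lasts.

**Proof of Theorem 1.** Let $\zeta\sim\mathcal N(0,\varepsilon\,\mathrm{Id})$ be independent of everything else, and set $\lambda=\alpha/(1-\alpha)$. The main step is the following claim. If the chain (2) starts from $x_0\sim\gamma$, then for every measurable $u$ in (3) and every measurable $f\ge0$,
$$\mathbb E\Big[f\big(x_0+u(x_0)+\zeta\big)^\alpha e^{-\lambda\mathcal E/2}\Big]\le\Big(\int f\,d\pi\Big)^\alpha.\tag{4}$$

*Splitting the initialisation.* The vectors $w_j=\sqrt{1-t_j}\,x_j$ are jointly Gaussian, with $\mathrm{Cov}(w_i,w_j)=(1-t_j)\mathrm{Id}$ for $i\le j$. Put $g_0=\zeta$ and $g_j=w_{j-1}-w_j$ for $j\ge1$. Then $g_0,\dots,g_n$ and $x_n=Z_n$ are independent, and $\sum_jg_j=x_0+\zeta$.

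We have $g_j\sim\mathcal N(0,\tau_j\mathrm{Id})$, with $\tau_0=\varepsilon$ and $\tau_j=t_j-t_{j-1}$. Write $\theta_j=\tau_0+\dots+\tau_j=\varepsilon q^j$. Let $\mathcal F_j$ be generated by $x_n$ and $(g_i)_{i>j}$. Then $g_j$ is independent of $\mathcal F_j$. Since $w_j=\sum_{i>j}g_i$, the point $x_j$ is $\mathcal F_j$-measurable.

*Splitting the displacement.* For $j=n,\dots,0$, define the $\mathcal F_j$-measurable vectors
$$v_j=\frac{\tau_j}{\theta_j}\Big(u(x_j)-\sum_{i>j}v_i\Big).$$
As $\tau_0=\theta_0$, they sum to $u(x_0)$. Let $e_j=\sum_{i\le j}v_i$, $b_j=u(x_j)-u(x_0)$ and $c=1-1/q$. For $j\ge1$,
$$\tau_j=c\theta_j,\qquad\theta_{j-1}=(1-c)\theta_j,\qquad v_j=c(e_j+b_j),\qquad e_{j-1}=(1-c)e_j-cb_j.$$
When we expand the squares, the cross terms cancel and leave
$$\frac{\|v_j\|^2}{\tau_j}+\frac{\|e_{j-1}\|^2}{\theta_{j-1}}=\frac{\|e_j\|^2}{\theta_j}+(q-1)\frac{\|b_j\|^2}{\theta_j}.$$
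Summing over $j$, with $e_0=v_0$, $e_n=u(x_0)$ and $\theta_n=1+\varepsilon$, gives
$$Q:=\sum_{j=0}^n\frac{\|v_j\|^2}{\tau_j}=\frac{\mathcal E}{1+\varepsilon}\le\mathcal E.$$

*Changing measure.* For $g\sim\mathcal N(0,\tau\mathrm{Id})$, a fixed vector $v$ and any $\varphi\ge0$,
$$\mathbb E\big[\varphi(g+v)e^{-\langle v,g\rangle/\tau-\|v\|^2/(2\tau)}\big]=\mathbb E\varphi(g).$$
We apply this conditionally on $\mathcal F_j$, integrating out $g_0,g_1,\dots,g_n$ in that order. With $W=\sum_j\langle v_j,g_j\rangle/\tau_j$, the shifts $v_j$ and $-\lambda v_j$ give respectively
$$\mathbb E\big[f(x_0+u(x_0)+\zeta)e^{-W-Q/2}\big]=\int f\,d\pi,\qquad\mathbb E\big[e^{\lambda W-\lambda^2Q/2}\big]=1.$$
The product of the first integrand to the power $\alpha$ and the second to the power $1-\alpha$ is $f^\alpha e^{-\lambda Q/2}$. Hölder's inequality now proves (4).

*Conclusion.* The map $\Phi^s_{T_0}$ is injective. By Liouville's formula, its Jacobian determinant is $\exp(-\int_0^{T_0}\Delta\mathcal C_s(h_t)dt)$. For fixed $s$ and any $F\ge0$, a change of variables therefore gives
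$$\mathbb E\big[F(h_{T_0})e^{-B_{T_0}}\big]\le\int F\,d\gamma.$$
This is the argument behind (1). Let $f=f_s=e^{m\Psi(\mathcal L^r_s,\mathcal L^r_{\mathcal Z})}$, and let $F(x)$ be the expectation in (4) for the chain started at $x_0=x$. Averaging over $s$ and using Jensen's inequality,
$$\mathbb E\big[f_s(h_T+\zeta)^\alpha e^{-\lambda\mathcal E/2-B_{T_0}}\big]\le\xi_r^\alpha.$$

Since $\mathbb E\|\zeta\|^2=r^2/2$, the event $\|\zeta\|\le r$ has probability at least $1/2$. On this event, $\mathcal L^r_s(h_T+\zeta)\le\mathcal L_s^{2r}(h_T)$ and $\mathcal L^r_{\mathcal Z}(h_T+\zeta)\ge\mathcal L_{\mathcal Z}(h_T)$. The independence of $\zeta$ and the monotonicity of $\Psi$ yield
$$\mathbb E\exp\Big(\alpha m\Psi\big(\mathcal L_s^{2r}(h_T),\mathcal L_{\mathcal Z}(h_T)\big)-\lambda\mathcal E/2-B_{T_0}\Big)\le2\xi_r^\alpha.$$
Markov's inequality completes the proof. ∎

## 4. Discrete time dynamics

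We now allow any $\rho_0$ and any $\Psi$, and we do not enlarge the loss. Fix $K\ge1$ and consider
$$h_{k+1}=G_k(h_k),\qquad G_k(h)=h+V_k(h),\qquad V_k=-\eta_k\nabla\mathcal C_s.$$
We assume only that $V_k$ is differentiable at each point of a Borel set $A_s$. For $h\in A_s$, we use three quantities.

- The *step length* is $R=\|V_k(h)\|$.
- A *separation* is any $\varrho\in[0,\infty]$, chosen measurably in $(s,h)$, such that $G_k(h')\ne G_k(h)$ whenever $h'\in A_s$ and $0<\|h'-h\|<\varrho$.
- The *sensitivity* $\Gamma$ is the least positive integer such that $\mathbb E\|V_k(h+\sqrt tZ)-V_k(h)\|^2\le\Gamma t$ for all $0<t\le9R^2$, where $Z\sim\gamma$.

The *folding term* is $F_k(h)=0$ if $\varrho>2R$. Otherwise, with $\Lambda=2+\log(R/\varrho)$, it is
$$F_k(h)=\Gamma\Lambda+(\Gamma+2)\log\big(60(\Lambda+2)\big)+\log\frac{K(2+|\log R|)^2}{\delta},$$
read as $+\infty$ if $\varrho=0$ or if no finite $\Gamma$ exists.

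**Theorem 2.** *Fix any step sizes, a measurable $\Psi$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $(s,h_0)$, either $h_k\notin A_s$ for some $k<K$, or*
$$m\Psi\big(\mathcal L_s(h_K),\mathcal L_{\mathcal Z}(h_K)\big)\le\log\frac{\rho_0(h_0)}{\rho_0(h_K)}+\sum_{k=0}^{K-1}\Big(F_k(h_k)-\log\big|\det\big(\mathrm{Id}+\nabla V_k(h_k)\big)\big|\Big)+\log\frac\xi\delta+\delta.$$

Clerico et al. (2025) assume that $\mathcal C_s$ is $M$-smooth on $A_s$, that $\eta_k\le1/(2M)$, and that the trajectory stays in $A_s$ with probability at least $1-\delta/2$. Then $G_k$ is injective on $A_s$, so we can take $\varrho=\infty$ and $F_k=0$. Their discrete-time theorem is thus a consequence of Theorem 2 at level $\delta/2$.

For larger steps, the folding term is controlled by the Hessian.

**Lemma 3.** *Let $\mathcal C_s$ be $C^2$ on $\mathbb R^d$.*

*(i) If $\|\nabla^2\mathcal C_s\|\le M$ everywhere, then*
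$$\Gamma\le1+\eta_k^2\sup\|\nabla^2\mathcal C_s\|_{\rm F}^2+2\eta_k^2M\sup|\Delta\mathcal C_s|.$$

*(ii) Suppose that $\nabla^2\mathcal C_s$ is $L$-Lipschitz in operator norm. Let $g$ be the distance from $1$ to the spectrum of $\eta_k\nabla^2\mathcal C_s(h)$. Then $\varrho=2g/(\eta_kL)$ is a separation.*

By (ii), a step incurs no folding cost when $g>\eta_k^2L\|\nabla\mathcal C_s(h_k)\|$. This condition can be checked along the trajectory, and it allows Hessian eigenvalues at or beyond $2/\eta_k$.

At the remaining steps, $L$ and $g$ enter only logarithmically. When $\eta_kM=O(1)$, part (i) bounds $\Gamma$ through the suprema of $\eta_k|\Delta\mathcal C_s|$ and $\eta_k^2\|\nabla^2\mathcal C_s\|_{\rm F}^2$. These two quantities already control the small-step bound, and $d$ does not appear.

## 5. Examples with closed-form results

### 5.1 Feature models with a decaying spectrum

Let $\|\varphi(x)\|\le1$ and $y=h^\star\cdot\varphi(x)$, with $\|h^\star\|\le1$. Take
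$$\mathcal C_s(h)=\frac1{2m}\sum_{(x,y)\in s}(h\cdot\varphi(x)-y)^2,\qquad \ell(h,z)=\min\{1,(h\cdot\varphi(x)-y)^2\}.$$
Consider a dataset whose Hessian $H$ has eigenvalues $\lambda_i\asymp i^{-a}$ for $i\le m\le d$, where $a>1$. We compare the terms of the two continuous-time bounds in expectation over $h_0\sim\gamma$. In both, we estimate the empirical loss by the objective.

Since $h_T-h^\star=e^{-TH}(h_0-h^\star)$, for $1\le T\le m$ we have
$$\mathbb E\,\mathcal C_s(h_T)\asymp\sum_i\lambda_ie^{-2T\lambda_i}\asymp T^{1/a-1},\qquad\mathbb EB_T\ge\sum_i\Big(T\lambda_i-\frac{1-e^{-2T\lambda_i}}2\Big)\ge T\lambda_1-\frac12.$$
The rate obtained from (1) is therefore at best
$$\min_T\{T^{1/a-1}+T/m\}\asymp m^{-(a-1)/(2a-1)},$$
which is always slower than $m^{-1/2}$.

In Corollary 1 we can take $\beta_s=1$ and $D_s=\sum_i(1-e^{-T\lambda_i})^2\lesssim T^{1/a}$. Moreover, $\mathbb E\|h_T-h_0\|^2\le D_s+1$ and $\mathcal L_s^{2r}\le4\mathcal C_s+8r^2$. We use $\mathrm{kl}^{-1}(x|c)\le2x+3c$ with $T=m$ and $r=m^{-1/2}$. The rate becomes
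$$m^{-(a-1)/a}\log(dm).$$

The estimate on $D_s$ does not depend on linear dynamics. By Lemma 2, $D_s\lesssim T^{1/a}$ for every convex objective with $\nabla^2\mathcal C_s\preceq H$, including logistic regression on these features.

### 5.2 Matching lower bounds

The next result, proved in Appendix B, uses a $\{0,1\}$-valued loss, the $\mathrm{kl}$ choice of $\Psi$, and $\rho_0=\gamma$.

**Proposition 1.** *Fix $c\in[0,1)$ and $\delta\in(0,1)$.*

*(i) There are $\alpha\in(0,1)$ and a sequence of convex quadratic problems, with horizons $T$ and radii $r$, for which Corollary 1 with $c\bar B$ in place of $\bar B$ fails with probability tending to one.*

*(ii) For every $\epsilon>0$, there is a sequence of smooth convex problems with $K=1$ and $\eta M\le1+\epsilon$, for which Theorem 2 with $cF_0$ in place of $F_0$ fails with probability tending to one.*

In (i), $m\to\infty$ while $d$ and $D_s$ stay fixed and the displacement stays bounded in probability. The generalisation gap nevertheless tends to $1-1/e$. The dependence on $r$ therefore cannot be dropped.

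Part (ii) with $c=0$ shows that the log-determinant alone can fail for any $\eta M>1$. For $\eta M<1$ the update is injective, so the threshold is exactly $1$.

## 6. Extension to other algorithms

Consider an algorithm that outputs $\mathcal A(s,\omega,h_0)$. The seed $\omega$ is independent of $(s,h_0)$ and may encode, for example, the mini-batches.

**Theorem 3.** *Theorem 1 with $T_0=0$ holds for every measurable $\mathcal A$. Here $h_T$ is replaced by the output and $u_s(x)=\mathcal A(s,\omega,x)-x$, with all reruns sharing $\omega$. So do Lemma 1 and Corollary 1, under their hypotheses on $u_s$. Theorem 2 holds for arbitrary vector fields $V_k$, depending on $(s,\omega)$ and differentiable on $A_s$.*

*Proof.* Condition on $\omega$. Inequality (4) holds for every measurable $u$, and Liouville's formula is not needed when $T_0=0$. The other proofs do not use the gradient structure. ∎

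**Stochastic gradient descent.** Suppose that the mini-batch objectives are $C^2$ and satisfy $0\preceq\eta_k\nabla^2\mathcal C_{s_k}\preceq c\,\mathrm{Id}$, with $c<2$. Let $\sigma_i$ be the eigenvalues of $\sum_k\eta_k\nabla^2\mathcal C_{s_k}(h_k)$. Appendix A shows that
$$\|\nabla u_s(h_0)\|\le2,\qquad\|\nabla u_s(h_0)\|_{\rm F}^2\le\sum_i\min\Big\{\frac{\sigma_i}{2-c},4\Big\}.\tag{5}$$
Corollary 1 then handles long horizons and non-injective steps together.

**Momentum and adaptive methods.** The momentum bound of Clerico et al. (2025) needs a random initial velocity and contains $d\sum_k\log(1/\mu_k)$, where $\mu_k$ is the momentum coefficient. Theorem 3 allows zero initial velocity and has no such term. It also applies to Adam, to ReLU networks, and to any stopping rule, provided the reruns use the same rule.

## 7. Comparison with the literature

### 7.1 Comparison with other PAC-Bayes bounds

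De-randomised bounds perturb the output by noise of some variance $\varepsilon$ (Neyshabur et al., 2018; Lemire Paquin et al., 2026). With a Gaussian prior of the same variance centred at $h_0$, the complexity is $\|h_T-h_0\|^2/(2\varepsilon)$. Our proof also perturbs the output, but the leading terms of Corollary 1 are
$$\tfrac12\|h_T-h_0\|^2+\tfrac12D_s\log(1/\varepsilon).$$
The dependence on $1/\varepsilon$ becomes logarithmic. In exchange, our guarantee covers only the trained hypothesis, whereas those bounds are uniform over hypotheses.

Multiple scales also appear in chained bounds (Audibert and Bousquet, 2007; Miyaguchi, 2019; Li and Xu, 2026). Those works decompose the loss in a metric on hypotheses, while we decompose the initialisation. The unconditional bound of Li and Xu (2026) uses a metric that involves the population, and its empirical version needs a further assumption. The term $\mathcal E$ is always observable.

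### 7.2 Comparison with the stability and dynamical systems literature

Stability arguments perturb the dataset (Hardt et al., 2016), whereas $\mathcal E$ perturbs only the starting point. Hyland and Tople (2019) studied empirically whether such variability can mask the data.

Harel et al. (2025) obtain time-independent bounds for Langevin dynamics. Their complexity is proportional to the inverse temperature, so it diverges in the noiseless limit considered here. Tuci et al. (2026) treat the edge of stability through the dimension of a random attractor. Their bound assumes a Lipschitz loss and includes the total mutual information between the attractor and the sample. Theorem 2 needs neither.

The term "folding", and its role alongside the log-determinant, come from Ruelle (1996). Our contribution is the dimension-free estimate.

### 7.3 Comparison with information-theoretic bounds

The sensitivity $\Gamma$ is close to the gradient sensitivity of Neu et al. (2021), who use it to bound the expected generalisation error through a noisy surrogate. Our counting argument uses the link between estimation error and information (Guo et al., 2005), in the spirit of the MMSE dimension of Wu and Verdú (2011).

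Several ingredients of (4) are also known. Bounding entropy by the energy of an adapted drift goes back to Föllmer; see Lehec (2013). Drifts that reach a random terminal target were studied by Dokuchaev (2013) and Bank et al. (2017). The weighted sum $S$ has the form of a diffusion model objective (Kingma et al., 2021). To our knowledge, these tools have not previously been applied to the initialisation to certify a deterministic algorithm.

## 8. Conclusion

The randomness of the initialisation is enough to certify gradient methods at long horizons and at large step sizes. Both extensions require an additional term, and we have determined its leading constant in each case.

Some limitations remain. Theorem 1 needs a Gaussian initialisation, and $\mathcal E$ can be large when training is chaotic. Theorem 2 uses only one-step sensitivities, but it still accumulates with $K$. We have not evaluated either bound experimentally. A natural next step is to find how best to choose the splitting time $T_0$ for deep networks.

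## Appendix A. Omitted proofs of Sections 3 and 4

**Proof of Lemma 1.** We use the Maurey–Pisier rotation argument (Pisier, 1986). Let $\phi_j=\arcsin\sqrt{t_j}$. Then $x_j=x_0\cos\phi_j+Y_j\sin\phi_j$, where $Y_j\sim\gamma$ is independent of $x_0$.

Put $X_\psi=x_0\cos\psi+Y_j\sin\psi$. For each $\psi$, the pair $(X_\psi,\partial_\psi X_\psi)$ has law $\gamma\otimes\gamma$. By the theorems of Rademacher and Fubini, almost surely $u_s$ is differentiable at $X_\psi$ for almost every $\psi$. Cauchy–Schwarz then gives
$$\|u_s(x_j)-u_s(x_0)\|^2\le\phi_j\int_0^{\phi_j}\|\nabla u_s(X_\psi)\,\partial_\psi X_\psi\|^2d\psi.$$
Hence $S\le\nu'U$, where $\nu'=(q-1)\sum_jq^{n-j}\phi_j^2$. The variable $U$ is a weighted average of variables, each distributed as $\|\nabla u_s(X)Y\|^2$ with $(X,Y)\sim\gamma\otimes\gamma$.

The power series of $\arcsin^2\sqrt t$ starts with $t$ and has non-negative coefficients summing to $\pi^2/4$. So $\arcsin^2\sqrt t\le t+\frac32t^2$ on $[0,1]$. Since $t_j=(q^j-1)/(q^n-1)\le q^{j-n}$,
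$$\nu'\le(q-1)\sum_{j=1}^n\Big(1+\tfrac32q^{j-n}\Big)\le\nu.$$
This proves the first claim.

For the second, we may assume $\beta_s>0$. Fix $y\in(0,1)$ and let $c=y/(2\beta_s^2)$. Write $a_i$ for the singular values of $\nabla u_s(X)$. By Jensen's inequality and $-\log(1-x)\le x/(1-x)$,
$$\mathbb Ee^{cU}\le\mathbb E\prod_i(1-2ca_i^2)^{-1/2}\le e^{cD_s/(1-y)}.$$
Thus $U\le D_s/(1-y)+2\beta_s^2\log(1/\delta)/y$ with probability at least $1-\delta$. Choosing the minimising $y$ gives the claim. ∎

**Proof of Corollary 1.** As $n\to\infty$, we have $\nu\to\log(1+1/\varepsilon)+3/2$. Fix $n$ such that $\nu\le\log(1+1/\varepsilon)+2$. Apply Theorem 1 with $T_0=0$, and Lemma 1 conditionally on $s$, each at level $\delta/2$. Then use $\xi_r\le2\sqrt m$. The resulting inequality involves only $(s,h_0)$. ∎

**Proof of Lemma 2 and of (5).** Let $U_{t,t'}$ be the propagator of $\dot w=-P_tw$ from time $t'$ to time $t\ge t'$. It has norm at most one. For a unit vector $e$ and $w_t=U_{t,0}e$,
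$$\partial_t\|w_t-e\|^2=-2\big\langle w_t-\tfrac e2,P_t(w_t-\tfrac e2)\big\rangle+\tfrac12\langle e,P_te\rangle\le\tfrac12\langle e,P_te\rangle.$$
Also $\|w_T-e\|^2\le4$. Summing over an orthonormal eigenbasis of $\int_0^TP_t\,dt$ gives
$$\|U_{T,0}-\mathrm{Id}\|_{\rm F}^2\le\tfrac12\sum_i\min\{\sigma_i,8\}.$$

The Jacobian $J_t$ of the flow solves $\dot J_t=-(P_t+N_t)J_t$, so $\|J_t\|\le e^\kappa$. Duhamel's formula gives $J_T=U_{T,0}-\int_0^TU_{T,t}N_tJ_t\,dt$. Lemma 2 follows, since $\nabla u_s=J_T-\mathrm{Id}$.

For (5), the Jacobian is a product of contractions $\mathrm{Id}-P$ with $0\preceq P\preceq c\,\mathrm{Id}$. Each factor changes $\|w-e\|^2$ by
$$-2\langle w-e,Pw\rangle+\|Pw\|^2\le2\langle e,Pw\rangle-(2-c)\langle w,Pw\rangle\le\frac{\langle e,Pe\rangle}{2-c}.$$
We sum over the steps and then over an eigenbasis, as before. ∎

Theorem 2 rests on the following count of preimages.

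**Lemma 4.** *Let $V$ be measurable, let $b>0$, and let $l\ge0$ and $\Gamma\ge1$ be integers. Let $\mathcal P$ be a set of solutions of $x+V(x)=y$, at mutual distances at least $be^{-l}$. Suppose that each $x\in\mathcal P$ satisfies $\|x-y\|\le b$ and*
$$\mathbb E\|V(x+\sqrt tZ)-V(x)\|^2\le\Gamma t\qquad\text{for }0<t\le b^2.$$
*Then $|\mathcal P|\le4e^{\Gamma l}\big(30(l+2)\big)^\Gamma$.*

*Proof.* The set is bounded and separated, hence finite, and we may assume it is non-empty. Let $X$ be uniform on $\mathcal P$ and let $Y_t=X+\sqrt tZ$. Write $\mathrm{mmse}(\sigma)$ for the least mean squared error in estimating $X$ from $Y_{1/\sigma}$. For square-integrable $X$, Guo et al. (2005) show that the mutual information satisfies
$$I(X;Y_t)=\frac12\int_0^{1/t}\mathrm{mmse}(\sigma)\,d\sigma.$$

The constant estimator $y$ has squared error at most $b^2$. The estimator $\hat X=y-V(Y_t)$ satisfies $\hat X-X=V(X)-V(Y_t)$, so its mean squared error is at most $\Gamma t$ for $t\le b^2$. We use the first for $\sigma\le\Gamma/b^2$ and the second for larger $\sigma$. For $t\le b^2/\Gamma$, this gives
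$$I(X;Y_t)\le\frac\Gamma2\Big(1+\log\frac{b^2}{\Gamma t}\Big).$$

Take $p=1/(l+2)$ and $t=pb^2e^{-2l}/(4\Gamma)$. By Markov's inequality, $\|\hat X-X\|<be^{-l}/2$ with probability at least $1-p$. On that event, $X$ is the unique point of $\mathcal P$ nearest to $\hat X$. Fano's inequality yields
$$(1-p)\log|\mathcal P|\le\Gamma l+\frac\Gamma2\log\big(4e(l+2)\big)+\log2.$$
Multiplying by $1/(1-p)=1+1/(l+1)\le2$, we obtain
$$\log|\mathcal P|\le\Gamma l+\Gamma\log\big(4e^2(l+2)\big)+\log4.$$
Since $4e^2<30$, the lemma follows. ∎

**Proof of Theorem 2.** Fix $s$ and $k$. Call $h\in A_s$ *safe* if $\varrho>2R$. Set $w_k=e^{-\delta/K}$ at safe points, $w_k=e^{-F_k}$ at the other points of $A_s$, and $w_k=0$ outside $A_s$. We claim that
$$\sum_{h\in G_k^{-1}(y)}w_k(h)\le1\qquad\text{for every }y.\tag{6}$$

Two preimages of $y$ are at distance at most twice the larger of their step lengths. Hence at most one preimage is safe.

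Group the other preimages of positive weight according to the integers
$$\Gamma,\qquad a=\lceil\log R\rceil,\qquad l=\lceil a-\log\varrho\rceil.$$
Since $0<\varrho\le2R$, we have $0\le l\le\Lambda$. We also have $R\le e^a\le3R$, $\varrho\ge e^{a-l}$ and $1+|a|\le2+|\log R|$. Lemma 4 applies to each group with $b=e^a$, so the group has total weight at most
$$\frac{4\big(30(l+2)\big)^\Gamma}{\big(60(l+2)\big)^{\Gamma+2}}\cdot\frac{\delta}{K(1+|a|)^2}=\frac{\delta}{900K}\cdot\frac{2^{-\Gamma}}{(l+2)^2(1+|a|)^2}.$$
The sum over $\Gamma\ge1$, $l\ge0$ and $a\in\mathbb Z$ is at most $\delta/(2K)\le1-e^{-\delta/K}$. This proves (6).

We next use the area formula (Federer, 1969, Theorems 3.1.8 and 3.2.5). If $G$ is differentiable at each point of a measurable set $A$, then for measurable $\varphi\ge0$,
$$\int_A\varphi\,|\det\nabla G|\,dh=\int\sum_{h\in A\cap G^{-1}(y)}\varphi(h)\,dy.$$
Together with (6), this shows that for every $f\ge0$,
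$$\int_{A_s}f(G_k(h))\,w_k(h)\,|\det\nabla G_k(h)|\,dh\le\int f(y)\,dy.$$

Apply this successively for $k=0,\dots,K-1$, with terminal function $\rho_0e^{m\Psi(\mathcal L_s,\mathcal L_{\mathcal Z})}$, and average over $s$. We get
$$\mathbb E\Big[e^{m\Psi(\mathcal L_s(h_K),\mathcal L_{\mathcal Z}(h_K))}\,\frac{\rho_0(h_K)}{\rho_0(h_0)}\prod_{k<K}w_k(h_k)\,|\det\nabla G_k(h_k)|\Big]\le\xi,$$
where the product is zero if the trajectory leaves $A_s$. We conclude by Markov's inequality, since $-\log w_k\le F_k+\delta/K$ on $A_s$. ∎

**Proof of Lemma 3.** (i) By the Gaussian Poincaré inequality, the total variance of $\nabla\mathcal C_s(h+\sqrt tZ)$ is at most $t\sup\|\nabla^2\mathcal C_s\|_{\rm F}^2$. Its mean differs from $\nabla\mathcal C_s(h)$ by $\nabla\varphi(h)$, where
$$\varphi(h)=\mathbb E\,\mathcal C_s(h+\sqrt tZ)-\mathcal C_s(h).$$
The heat equation gives $|\varphi|\le\frac t2\sup|\Delta\mathcal C_s|$, and $\varphi$ is $2M$-smooth. With $v=\nabla\varphi(h)/(2M)$,
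$$t\sup|\Delta\mathcal C_s|\ge\varphi(h+v)-\varphi(h-v)\ge2\langle\nabla\varphi(h),v\rangle-2M\|v\|^2=\frac{\|\nabla\varphi(h)\|^2}{2M}.$$
Add the variance and the squared bias, multiply by $\eta_k^2/t$, and round up.

(ii) The least singular value of $\nabla G_k(h)$ is $g$. By Taylor's theorem,
$$\|G_k(h')-G_k(h)\|\ge g\|h'-h\|-\tfrac12\eta_kL\|h'-h\|^2.$$
This is positive for $0<\|h'-h\|<2g/(\eta_kL)$. ∎

## Appendix B. Examples

**Proof of Proposition 1.** Fix integers $1\le p\le d$, let $N\to\infty$, and take $m=\lceil p\log N\rceil$. Divide $[0,1)^p$ into $N^p$ cubes of side $1/N$.

An example $z$ assigns independent bits to the cubes, each equal to $0$ with probability $(pN^{-p}\log N)^{1/m}$. The loss $\ell(h,z)$ is the bit of the cube containing $(h^1,\dots,h^p)$, and is $1$ if there is no such cube.

Call a cube *clean* if all $m$ examples assign it $0$. A clean cube exists with probability at least $1-N^{-p}$. Let $\theta$ be the centre of the first clean cube, or of the first cube if none is clean. On a clean cube, $\mathcal L_s=0$ and
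$$m\,\mathrm{kl}(0\|\mathcal L_{\mathcal Z})=p\log N-\log(p\log N).\tag{7}$$
In particular, $\mathcal L_{\mathcal Z}\to1-1/e$ there. Note also that $\log(2\sqrt m)=o(\log N)$.

(i) Take $\mathcal C_s(h)=\frac12\sum_{i\le p}(h^i-\theta^i)^2$, $T=2\log N$ and $r=1/(10N)$. Then $h_T^i-\theta^i=N^{-2}(h^i_0-\theta^i)$ for $i\le p$. With probability tending to one, $\mathcal L^{2r}_s(h_T)=0$ and (7) holds at $h_T$.

We can take $D_s=p$ and $\beta_s=1$, and $\|h_T-h_0\|=O_P(1)$. Hence
$$\bar B=\bigg(\frac{\big(\sqrt p+\sqrt{2\log(2/\delta)}\big)^2}{1-\alpha}+o_P(1)\bigg)\log N.$$
For $p$ large and $\alpha$ small, $c$ times this coefficient is less than $p$. Comparison with (7) proves the claim.

(ii) Decrease $\epsilon$ if necessary, and choose $p$, so that $\epsilon<1/2$ and $c\lceil(1+\epsilon)^2p\rceil<p$. Take $\eta=1$, $A_s=\mathbb R^d$ and
$$\mathcal C_s(h)=\sum_{i\le p}\Big(\tfrac12(h^i-\theta^i)^2+\epsilon N^{-2}\cos(Nh^i)\Big).$$
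This objective is convex and $(1+\epsilon)$-smooth, and its Hessian is $\epsilon N$-Lipschitz. One step gives $h_1^i=\theta^i+\epsilon N^{-1}\sin(Nh_0^i)$ for $i\le p$. So (7) holds at $h_1$ whenever a clean cube exists.

The Jacobian of the step is diagonal, with entries $\epsilon\cos(Nh_0^i)$ for $i\le p$ and $1$ otherwise. Each $Nh_0^i$ modulo $2\pi$ converges in law to the uniform distribution. Therefore the log-determinant and $\log g$ are $O_P(1)$. The terms $\log(\rho_0(h_0)/\rho_0(h_1))$ and $\log R$ are also $O_P(1)$, because $\theta$ is bounded and independent of the Gaussian vector $h_0$.

With the separation from Lemma 3(ii), we get $\Lambda=\log N+O_P(1)$. Each of the $p$ non-zero components of $V_0$ is a $(1+\epsilon)$-Lipschitz function of a single coordinate, so $\Gamma\le\lceil(1+\epsilon)^2p\rceil$.

The right-hand side of Theorem 2, with $cF_0$ in place of $F_0$, is thus at most $\big(c\lceil(1+\epsilon)^2p\rceil+o_P(1)\big)\log N$. This is smaller than (7) with probability tending to one. ∎
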